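# A Critical Average Data Rate for Stabilizing Control under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits per second must be transmitted, jammed packets included, to stabilize an unstable linear process under Denial-of-Service (DoS) attacks of bounded frequency and duration. Transmission attempts are periodic and reliably acknowledged, packets are prefix-free words of variable length, and the initial state and the disturbance have known bounds. The attacks cannot block all attempts. We show that every average rate above the attack-free minimum $H$ suffices, and that the cost of saving bits changes abruptly at an explicit critical rate $D^\star>H$. Let the chatter bounds of the attack grow in proportion. Above $D^\star$, bounded packets suffice and the optimal gain of the loop grows exponentially. Between $H$ and $D^\star$, every protocol needs exponentially long packets and, under disturbance, has a doubly exponential gain. We find the common exponent exactly and attain it with a protocol that knows no parameter of the attack. Finally, we determine the minimum average rate of protocols that have a given maximum packet length and must work for all chatter bounds.

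## I. Introduction

A control loop that is closed over a digital network pays for every bit it transmits, whether or not the bit arrives. Under Denial-of-Service (DoS), an adversary decides which bits arrive. This paper is concerned with the least number of transmitted bits that keeps the loop stable.

Over a reliable link the answer is the entropy $H$ of the process, which is determined by its unstable eigenvalues [2], [3]. Extensions to random packet losses are given in [4], [5]. For malicious losses, De Persis and Tesi [6] introduced a deterministic model that restricts the frequency and the duration of the attacks. With unlimited bandwidth, a predictor located at the actuator tolerates every such attack that cannot block all transmissions [7].

Feng, Cetinkaya, Ishii, Tesi and De Persis [1] added a bit-rate constraint to this model. They proved that packets of constant length stabilize the process if the rate exceeds $H$ divided by the guaranteed fraction of successful attempts. They also proposed a time-varying protocol that saves bits under light attacks. Later work gives sufficient conditions for output feedback [8], for operation without acknowledgments [9] and for nonlinear systems [10], and estimates the attack parameters online [11]. To our knowledge, it has remained open how many bits a time-varying protocol can save against the worst attack, and what the saving costs.

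We answer both questions in the architecture of [1]. The whole overhead caused by DoS can be removed by making packets *longer* after a loss. Down to a critical rate $D^\star$, which can be far below the bound of [1], bounded packets are enough. Below $D^\star$, the packet length and the logarithm of the gain must both be exponential in the chatter bounds, and we compute the exponent.

Several ingredients have precedents. Probing a bursty channel after a loss is due to Zorzi and Rao [12]. Packet lengths have been adapted to a leaky-bucket jammer in [13], where the objective is goodput. Choosing when to spend bits is related to Drucker's problem of predicting one zero in an adversarial sequence of bounded density [14]. Our length recursion has the form of the Shiryaev–Roberts statistic [15], and its parameters are found by Levin's search [16]. The reduction of stabilization to timely delivery of messages follows [17], and the lower bound uses an exponential drift argument as in [18].

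Section II sets up the problem. Section III constructs the protocol. Section IV proves the matching lower bounds and the main result. Section V treats packets of bounded length. Section VI gives an example and Section VII concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $z^+$ is the componentwise positive part of $z$. A *window* is a finite set of consecutive nonnegative integers. The letter $C$ denotes finite positive constants that may change from line to line. They may depend on the process, on $\Delta,D,\tau_D,T$ and on other fixed parameters, but not on the chatter bounds $\eta,\kappa$. In Section IV, where the chatter bounds are $m\eta,m\kappa$, they may depend on $\eta,\kappa$ but not on $m$.

## II. Framework

### A. System description

The process is
$$\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^{n_x}, \tag{1}$$
where $(A,B)$ is stabilizable. We fix $K$ such that $A+BK$ is Hurwitz. The initial state satisfies $\|x(0)\|\le1$. The disturbance is measurable with $\|w(t)\|\le\bar w$, where $\bar w\in[0,1]$ is known. Transmissions are attempted at $t_k=k\Delta$, and we call $k$ a *slot*. Put
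$$H:=\log_2e\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda,\qquad h:=H\Delta,$$
where the sum is over the eigenvalues of $A$ with multiplicity. We assume $H>0$.

Let $\ell_k=1$ if the attempt at $t_k$ is lost, and $\ell_k=0$ otherwise. The controller is located at the actuator, and acknowledgments are instantaneous and reliable. A *protocol* consists of measurable maps of the following kind.

- At $t_k$ the encoder knows $x$ on $[0,t_k]$ and $\ell_0,\dots,\ell_{k-1}$. It sends a binary word, whose length is denoted by $b_k$.
- The decoder obtains $y_k$, which is this word if $\ell_k=0$ and a loss symbol otherwise. The input on $[t_k,t_{k+1})$ is an integrable function determined by $y_0,\dots,y_k$.
- The word sent at $t_k$ belongs to a prefix-free set determined by $y_0,\dots,y_{k-1}$.

The last condition ensures that all information is counted in $b_k$. It allows state-dependent lengths, and it covers the protocols of [1], where both ends compute $b_k$ in advance. The set may consist of the empty word alone. An empty packet costs nothing and is acknowledged like any other.

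### B. Time-constrained DoS

An attack is a sequence of disjoint intervals $\{g_n\}\cup[g_n,g_n+\tau_n)$ with $g_n,\tau_n\ge0$. We have $\ell_k=1$ exactly when $t_k$ lies in one of them. Let $n(\tau,t)$ be the number of $g_n$ in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the time under attack in $[\tau,t]$. Following [6], [1], we assume the following for all $t\ge\tau\ge0$.

**Assumption 1** (DoS frequency). $n(\tau,t)\le\eta+(t-\tau)/\tau_D$.

**Assumption 2** (DoS duration). $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$.

Here $\tau_D$ and $T$ are finite and positive, and $\eta,\kappa\ge0$ are the *chatter bounds*. The class of these attacks is denoted by $\mathcal A(\eta,\kappa)$. Define $f:=\Delta/\tau_D$, $d:=1/T$ and
$$\rho_1:=f+d,\qquad \rho_2:=\frac{f}{1-\rho_1},\qquad \sigma_1:=\eta+\frac\kappa\Delta,\qquad \sigma_2:=\eta+\rho_2\sigma_1. \tag{2}$$
**Throughout the paper we assume $\rho_1<1$**, the condition of [7], [1] that prevents the attacker from blocking all attempts.

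Two lemmas, proved in the Appendix, translate between attacks and loss sequences.

**Lemma 1.** Under an attack in $\mathcal A(\eta,\kappa)$, a window of $N$ slots contains at most $\sigma_1+1+\rho_1N$ losses, and they form at most $\eta+1+fN$ maximal runs.

A *labelling* writes a loss sequence as $\ell_k=F_k+G_k$ with $F_k,G_k\in\{0,1\}$, where $G_k=1$ only if $k\ge1$ and $\ell_{k-1}=1$. Label $F$ launches a DoS interval and label $G$ prolongs one. The labelling is *$(\eta,\kappa)$-admissible* if every window $I$, the empty one included, satisfies
$$\sum_{k\in I}(F_k-f)\le\eta-1,\qquad\sum_{k\in I}(G_k-d)\le\frac\kappa\Delta-3. \tag{3}$$

**Lemma 2.** A loss sequence with an $(\eta,\kappa)$-admissible labelling is produced by an attack in $\mathcal A(\eta,\kappa)$.

### C. Performance measures

The *rate*, the *peak* and the *gain* of a protocol on $\mathcal A(\eta,\kappa)$ are the suprema of
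$$\limsup_{N\to\infty}\frac1{N\Delta}\sum_{k<N}b_k,\qquad \sup_k b_k,\qquad \sup_{t\ge0}\|x(t)\|,$$
respectively, over all attacks in the class and all allowed $x(0)$ and $w$. The rate counts lost packets. A protocol *keeps the state bounded* if each of these trajectories is bounded.

Among all protocols of rate at most $D$ on $\mathcal A(\eta,\kappa)$, including those that know all four attack parameters, let

- $\Gamma_D(\eta,\kappa)$ be the infimum of the gain when $\bar w=1$;
- $R_D(\eta,\kappa)$ be the infimum of the peak when $\bar w=0$ and the state is kept bounded.

### D. Literature review

For comparison we recall the result on constant packet lengths. It is not used in the proofs.

**Theorem 1** [1, Theorem 2]. Let $\bar w=0$. Suppose that every packet assigns more than $c\Delta\log_2e/(1-\rho_1)$ bits to each Jordan coordinate whose eigenvalue has real part $c\ge0$. Then the quantizer and predictor of [1] make the state converge exponentially under Assumptions 1 and 2.

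The rate of this protocol exceeds $H/(1-\rho_1)$. The time-varying protocol of [1] also stabilizes the process, but no smaller worst-case rate is proved for it.

### E. Paper contribution

Define the critical rate
$$D^\star:=\frac{H}{1-\min\{\rho_1,\rho_2\}}. \tag{4}$$
For $D>H$ let $p_D:=1-H/D$. This is the fraction of transmitted bits that a protocol of rate $D$ can afford to lose.

If $H<D<D^\star$, then $0<p_D<\min\{\rho_1,\rho_2\}$. For $i=1,2$ let $\theta_i$ be the positive root of
$$1-p_D+p_De^{\theta}=e^{\rho_i\theta}, \tag{5}$$
with $\theta_2:=\infty$ if $\rho_2\ge1$. By strict convexity of $\ln(1-p_D+p_De^\theta)$, the left side of (5) is smaller than the right side on $(0,\theta_i)$ and larger beyond $\theta_i$. Put
$$E_D(\eta,\kappa):=\min\{\theta_1\sigma_1,\ \theta_2\sigma_2\}, \tag{6}$$
where the second term is omitted if $\theta_2=\infty$. The contributions are as follows.

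i) For every $D>H$, one protocol of rate at most $D$ stabilizes the process under all attack classes with $\rho_1<1$ (Theorem 2).

ii) Let $\eta,\kappa$ grow in proportion. For $D>D^\star$, $R_D$ stays bounded and $\ln\Gamma_D$ grows linearly. For $H<D<D^\star$,
$$\ln R_D\sim\ln\ln\Gamma_D\sim E_D(\eta,\kappa),$$
and the protocol in i) attains this exponent (Theorem 3).

iii) For a given maximum packet length, we find the minimum rate at which one protocol can withstand all chatter bounds (Theorem 4).

## III. Time-varying bit rate

Fix $D>H$. The protocol divides time into consecutive blocks of slots and tries to deliver one message in each block. A block *succeeds* if its whole message is delivered, and *fails* otherwise. The coding part forms the messages and the bit-computing part chooses the packet lengths.

### A. Coding parts

The acknowledgments tell the encoder which input is applied. It can therefore compute
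$$\xi(t):=x(t)-\int_0^te^{A(t-\tau)}Bu(\tau)\,d\tau,$$
which obeys $\dot\xi=A\xi+w$. Let $\mathcal S_\tau$ be the set of states that this equation can reach at time $\tau$ when $\|\xi(0)\|\le1$ and $\|w\|\le1$.

On $\mathcal S_\tau$, a real Jordan coordinate whose eigenvalue has real part $c$ is bounded by $C(1+\tau)^{n_x}e^{c^+\tau}$. Cover the resulting box by small cubes of fixed size. This gives a constant $C_0$ such that, for $\tau\le N\Delta$, the set $\mathcal S_\tau$ is covered by $2^{M(N)}$ balls of radius $1/2$, where
$$M(N):=\lceil hN+C_0\log_2(N+1)\rceil. \tag{7}$$

Both ends store a slot $s$, an estimate $\hat\xi$ and a radius $r\ge\bar w$ with $\|\xi(t_s)-\hat\xi\|\le r$. Initially $(s,\hat\xi,r)=(0,0,1)$.

Suppose that a block of length $N$ starts at slot $k$. Put $s':=\min\{s+N,k\}$ and $\tau:=(s'-s)\Delta$. The point $(\xi(t_{s'})-e^{A\tau}\hat\xi)/r$ lies in $\mathcal S_\tau$. The message is the $M(N)$-bit index of a ball that contains it. If the block succeeds and $z$ is the center of that ball, then at the end of the block both ends set
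$$s\leftarrow s',\qquad\hat\xi\leftarrow e^{A\tau}\hat\xi+rz,\qquad r\leftarrow\max\{r/2,\bar w\}.$$
If it fails, nothing is updated. The input is $u=K\hat x$, where
$$\hat x(t):=e^{A(t-t_s)}\hat\xi+\int_0^te^{A(t-\tau)}Bu(\tau)\,d\tau .$$

**Lemma 3.** Suppose that every block has length at most $\Lambda$ and that the failed blocks have total length at most $\Lambda$. Then
$$\|x(t)\|\le e^{C\Lambda}\big(e^{-\lambda t/\Lambda}+\bar w\big),\qquad t\ge0, \tag{8}$$
where $C,\lambda>0$ depend only on $A,B,K,\Delta$.

*Proof.* Consider the lag $k-s$ at the start of a block. A successful block of length $N$ changes it to $\max\{k-s,N\}$, and a failed one adds $N$. Hence it never exceeds $2\Lambda$, and $t-t_s\le3\Lambda\Delta$ at all times.

By time $t$, at least $t/(\Lambda\Delta)-2$ blocks have succeeded. Therefore
$$\|\hat x(t)-x(t)\|\le re^{(\|A\|+1)(t-t_s)}\le e^{C\Lambda}\big(2^{-t/(\Lambda\Delta)}+\bar w\big).$$
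Choose $0<\lambda\le\ln2/\Delta$ with $\|e^{(A+BK)t}\|\le Ce^{-2\lambda t}$. Variation of constants in $\dot x=(A+BK)x+BK(\hat x-x)+w$ gives (8). ∎

### B. Bit-computing parts

A *rule* consists of a type $i\in\{1,2\}$, rational numbers $\alpha,\beta\ge0$ and an integer $a\ge1$.

In a rule of type 1, every slot of the block is a *data slot*. In a rule of type 2, the data slots are the first slot of the block and the slots that follow a success. The other slots carry one dummy bit as a probe.

Number the data slots of the block $j=0,1,\dots$, and let $\ell'_j$ be their loss indicators. Define
$$q_0=a,\qquad q_{j+1}=\begin{cases}a+\alpha q_j,&\ell_j'=1,\\ a+\beta q_j,&\ell_j'=0.\end{cases} \tag{9}$$
Data slot $j$ carries the next $\lceil q_j\rceil$ undelivered bits of the message, or all remaining bits if there are fewer.

Transmission stops for the rest of the block once the message is delivered. It also stops if the next packet would raise the number of bits sent in the block above $D\Delta N$. Both ends can compute all lengths from the acknowledgments.

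**Lemma 4.** Let $\rho_i<1$.

a) If $p_D>\rho_i$, there is a rule with $\alpha=\beta=0$ under which every block of length $N\ge C(1+\sigma_1)$ succeeds.

b) Let $\theta>0$ be such that $e^\theta$ is rational and $1-p_D+p_De^\theta>e^{\rho_i\theta}$. There is a rule under which every block of length $N\ge Ce^{\theta\sigma_i}$ succeeds.

In both cases the rule and $C$ do not depend on $\eta,\kappa$, and the conclusion holds for every attack in $\mathcal A(\eta,\kappa)$.

*Proof.* We use a rule of type $i$. We run it without the stopping conditions and without shortening the last packet, and show that $M=M(N)$ bits are delivered within the time and the bit budget of the block.

*Step 1: losses in data slots.* Suppose that a window of $N'$ slots inside the block contains $n$ data slots. Every success, except possibly one in the last slot, is followed by a data slot of the window. So there are at most $n+1$ successes, and Lemma 1 gives
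$$N'\le\frac{n+\sigma_1+2}{1-\rho_1}. \tag{10}$$
We claim that
$$\text{any $n$ consecutive data slots contain at most }\rho_in+\sigma_i+3\text{ losses.} \tag{11}$$
For $i=1$ this follows from Lemma 1. For $i=2$, the lost data slots start distinct runs. By Lemma 1 and (10), their number is at most $\eta+1+\rho_2(n+\sigma_1+2)\le\rho_2n+\sigma_2+3$.

*Step 2: the fraction of bits lost.* We find $p<p_D$ and $W\ge1$, both independent of $a$, such that for all $n$
$$q_n\le aW,\qquad\sum_{j<n}q_j(\ell'_j-p)\le aW. \tag{12}$$
In case a), $q_j=a$, and (11) gives (12) with $p=\rho_i$ and $W=\sigma_i+3$.

In case b), choose a rational $p\in(0,p_D)$ with $\phi:=1-p+pe^\theta>e^{\rho_i\theta}$. Set $\alpha=e^\theta/\phi$ and $\beta=1/\phi$. Solving (9) and using (11),
$$q_n=a\sum_{l=0}^n\phi^{-l}\exp\Big(\theta\sum_{j=n-l}^{n-1}\ell'_j\Big)\le\frac{a\,e^{\theta(\sigma_i+3)}}{1-e^{\rho_i\theta}/\phi}.$$
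Moreover, (9) can be written as
$$q_{j+1}-q_j=a+\frac{e^\theta-1}{\phi}\,q_j(\ell'_j-p).$$
Summing over $j<n$ gives (12) with $W=Ce^{\theta\sigma_i}$.

In both cases $\sigma_1+2\le CW$, because $\sigma_2\ge\rho_2\sigma_1$.

*Step 3: time and budget.* Let $N'$ be the number of slots needed to deliver $M$ bits, or $N'=N$ if this does not happen in the block. Let $n$ be the number of data slots among them, and put $S:=\sum_{j<n}q_j\ge an$.

By (12), the first $n'$ data slots deliver at least $(1-p)\sum_{j<n'}q_j-aW$ bits. The first $n-1$ deliver fewer than $M$ bits. Hence
$$S\le\frac{M+aW}{1-p}+aW .$$
Rounding and probing add at most one bit per slot, so at most $S+N'$ bits are sent. With (10) we obtain
$$N'\le\frac{M}{a(1-p)(1-\rho_1)}+CW,\qquad S+N'\le\frac{M}{1-p}\Big(1+\frac1{a(1-\rho_1)}\Big)+CaW .$$
Now $M(N)/N\to h$, and $h/(1-p)<D\Delta$. We can therefore fix $a$ so large that $N'<N$ and $S+N'\le D\Delta N$ whenever $N\ge CW$. Such a block succeeds. ∎

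It remains to select the rule and the block length without knowing the attack. List all rules as $\mathcal R_1,\mathcal R_2,\dots$. List all pairs $(j,N)$, with $N$ a power of two, in nondecreasing order of $j^2N$.

The protocol $\Pi_D$ starts with the first pair. With the pair $(j,N)$, it uses rule $\mathcal R_j$ in blocks of length $N$. After each failed block it moves to the next pair. Thus $\Pi_D$ depends only on $A,B,K,\Delta,\bar w$ and $D$.

### C. Stability analysis

**Theorem 2.** Let $D>H$. For all $\tau_D,T$ with $\rho_1<1$ and all $\eta,\kappa\ge0$, the protocol $\Pi_D$ has rate at most $D$ on $\mathcal A(\eta,\kappa)$. There is a finite $\Lambda$ such that its peak is at most $D\Delta\Lambda$ and (8) holds under every attack in the class. One can take

i) $\Lambda=C(1+\sigma_1)$ if $D>D^\star$;

ii) $\Lambda=C\exp\big((1+\epsilon)E_D(\eta,\kappa)\big)$ if $D<D^\star$, for any $\epsilon>0$, with $C$ depending on $\epsilon$.

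*Proof.* Lemma 4 b), with $i=1$ and $\theta$ large, gives a rule $\mathcal R_j$ and a number $N_0\ge1$ such that all blocks of length at least $N_0$ succeed. The search never passes the pair $(j,N)$ with $N_0\le N<2N_0$.

Hence every pair $(j',N')$ that is used satisfies $j'^2N'\le2j^2N_0$. Each pair fails at most once, so the failed blocks have total length at most
$$\sum_{j'\ge1}\frac{4j^2N_0}{j'^2}\le8j^2N_0=:\Lambda .$$
Lemma 3 now gives (8). A block of length $N\le\Lambda$ carries at most $D\Delta N$ bits, which bounds both the rate and the peak.

For i), use Lemma 4 a) instead, with the type that minimizes $\rho_i$. For ii), use Lemma 4 b) with the type that attains the minimum in (6) and with $\theta\in(\theta_i,(1+\epsilon)\theta_i)$. For each type, the index $j$ does not depend on $\eta,\kappa$. ∎

**Remark 1.** For $\bar w=0$, (8) gives exponential convergence. The protocol $\Pi_D$ never uses the acknowledgment of an empty packet. Free probes are therefore not needed for Theorem 2, although the lower bounds below allow them.

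## IV. Lower bounds

We construct a random attack that stays within the class and yet, at all but exponentially rare slots, destroys each packet with probability larger than $p_D$. A protocol of rate $D$ must then deliver a fixed share of its information in those rare slots.

### A. Bits that must be delivered

Let $\mathcal U$ be the invariant subspace of $A$ for the eigenvalues with positive real part. Let $n_+$ be its dimension and $P$ the spectral projection onto it. The following lemma is the volume argument of [2], [3], combined with Kraft's inequality.

**Lemma 5.** Fix a protocol, an attack and a slot $s$. Suppose that $Px(t_s)$ is uniformly distributed on a ball of radius $r$ in $\mathcal U$, while $y_0,\dots,y_{s-1}$ and the disturbance after $t_s$ are deterministic. Let $Y$ be the number of bits delivered in slots $s,\dots,s+N-1$. Then, for all $\Gamma>0$ and $\bar Y\in\mathbb R$,
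$$\Pr\{\|x(t_{s+N})\|\le\Gamma,\ Y\le\bar Y\}\le(\|P\|\Gamma/r)^{n_+}\,2^{\bar Y-hN}. \tag{13}$$

*Proof.* Two different sequences $(y_s,\dots,y_{s+N-1})$ first differ in a delivered word, and at that slot both words belong to the same prefix-free set. So the concatenations of the delivered words are distinct and prefix-free. At most $2^{\bar Y}$ of them have length at most $\bar Y$.

Each sequence fixes the input on $[t_s,t_{s+N})$. Then $Px(t_{s+N})$ equals $e^{AN\Delta}Px(t_s)$ plus a constant, and $e^{AN\Delta}$ multiplies volumes in $\mathcal U$ by $2^{hN}$. For each sequence, the condition $\|x(t_{s+N})\|\le\Gamma$ thus confines $Px(t_s)$ to a set of probability at most $(\|P\|\Gamma/r)^{n_+}2^{-hN}$. ∎

We use two consequences. First, if $\|x\|\le\Gamma$ surely, then integrating (13) over $\bar Y$ gives
$$\mathbb EY\ge hN-g,\qquad g:=n_+\log_2(\|P\|\Gamma/r)+2. \tag{14}$$

Second, let $X_N$ and $Y_N$ be the numbers of bits sent and delivered in the first $N$ slots. Let $\bar w=0$, let $x(0)$ be uniform on the unit ball of $\mathcal U$, and suppose that the state is kept bounded. Apply (13) with $\Gamma=N$ and $\bar Y=(h-\epsilon)N$. The Borel–Cantelli lemma gives $\liminf Y_N/N\ge h$ almost surely.

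This holds for each attack in the class, and hence for a random one drawn independently of $x(0)$. If the protocol has finite peak and rate at most $D$, Fatou's lemma and its reverse give
$$\liminf_{N\to\infty}\frac{\mathbb EY_N}{N}\ge h,\qquad\limsup_{N\to\infty}\frac{\mathbb EX_N}{N}\le D\Delta. \tag{15}$$

### B. The worst-case attack

In this subsection $H<D<D^\star$, $p=p_D$ and $\eta,\kappa>0$. The attacker works in frames of $L$ slots and uses one of four modes in each frame.

1. *Pulses.* Slots are lost independently with probability $p$, and all losses are labelled $F$.
2. *Runs.* The same, except that a loss directly following a loss in the same frame is labelled $G$.
3. *Blackout.* All slots are lost. The first is labelled $F$ and the others $G$.
4. *Rest.* No slot is lost.

Give the two labels prices $\mu,\nu\ge0$, and put $c:=\mu f+\nu d$. For each mode define
$$\Phi:=\mathbb E\exp\sum_{k\in\text{frame}}\big(\mu(F_k-f)+\nu(G_k-d)\big).$$
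Let $\varrho$ be the Perron root of
$$\mathbf M=\begin{bmatrix}1-p&pe^\mu\\1-p&pe^\nu\end{bmatrix}.$$
For the four modes, $\Phi$ equals
$$e^{L\chi_1},\qquad e^{-Lc}\,[1\ \ 0]\,\mathbf M^L\,[1\ \ 1]^{\mathrm T}\le Ce^{L\chi_2},\qquad e^{\mu-\nu}e^{L\chi_3},\qquad e^{-Lc}, \tag{16}$$
where
$$\chi_1:=\ln(1-p+pe^\mu)-c,\qquad\chi_2:=\ln\varrho-c,\qquad\chi_3:=\nu-c .$$
The constant in (16) is uniform on compact sets of prices, since the Perron vector is positive and continuous. Also $\chi_2=\lim_{L}L^{-1}\ln\Phi$ in the second mode, so $\chi_2$ is convex in $(\mu,\nu)$ by Hölder's inequality.

**Lemma 6.** If $E':=\mu\eta+\nu\kappa/\Delta$ satisfies $0<E'<E_D(\eta,\kappa)$, then $\min\{\chi_1,\chi_2,\chi_3\}<0$.

*Proof.* Suppose first that $\mu\le\nu$. Then $\mu\sigma_1\le E'$, so $\mu<\theta_1$. If $\mu>0$, then $\ln(1-p+pe^\mu)<\rho_1\mu\le c$. If $\mu=0$, then $\chi_1=-c<0$. In both cases $\chi_1<0$.

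If $\nu<c$, then $\chi_3<0$.

It remains to treat $\mu>\nu\ge c$. Put $\delta:=\mu-\nu$. Since $c=\delta f+\nu\rho_1$, the inequality $\nu\ge c$ means $\nu\ge\rho_2\delta$. We have
$$(\mu,\nu)=(\nu-\rho_2\delta)(1,1)+\delta(1+\rho_2,\rho_2),\qquad E'=(\nu-\rho_2\delta)\sigma_1+\delta\sigma_2 .$$
So $(\mu,\nu)$ is a convex combination of
$$\pi_1=\delta_1(1,1)\quad\text{and}\quad\pi_2=\delta_2(1+\rho_2,\rho_2),\qquad\text{where }\delta_i:=E'/\sigma_i<\theta_i .$$
By convexity, it suffices to show that $\chi_2<0$ at these two points.

At $\pi_1$ we have $\varrho=1-p+pe^{\delta_1}<e^{\rho_1\delta_1}=e^c$.

At $\pi_2$ we have $c=\rho_2\delta_2$. The vector $\psi=[1\ \ e^{-c}]^{\mathrm T}$ satisfies
$$\mathbf M\psi=\begin{bmatrix}1-p+pe^{\delta_2}\\1\end{bmatrix}\le\begin{bmatrix}e^{\rho_2\delta_2}\\1\end{bmatrix}=e^c\psi,$$
with strict inequality in the first row. Multiplying by the positive left Perron vector gives $\varrho<e^c$. ∎

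**Lemma 7.** Let $0<E'<E_D(\eta,\kappa)$. There are $p'\in(p_D,1)$ and $C$ such that, for all large $m$, there exist a random labelled loss sequence and a random set $U$ of slots with the following properties.

a) Every realization is $(m\eta,m\kappa)$-admissible.

b) Whether $k\in U$ is determined by $\ell_0,\dots,\ell_{k-1}$. If $k\notin U$, then $\Pr\{\ell_k=1\mid\ell_0,\dots,\ell_{k-1}\}\ge p'$.

c) $\Pr\{k\in U\}\le\gamma_m:=Ce^{-mE'}$ for all $k$.

*Proof.* *Step 1: the frame length.* Put $a_1:=E'/\eta$ and $a_2:=E'\Delta/\kappa$. For $\vartheta\in[0,1]$, the prices $(\mu,\nu)=(\vartheta a_1,(1-\vartheta)a_2)$ satisfy the hypothesis of Lemma 6. By compactness, $\min_j\chi_j$ and $-c$ are bounded above by a negative constant on this segment.

By (16), we can fix $L$ such that, for every $\vartheta$, the rest mode and at least one other mode have $\Phi\le1/8$. For this $L$, each $\Phi$ is jointly continuous in $\vartheta$ and the loss probability. Hence we can raise the loss probability to some $p'\in(p_D,1)$ and retain the bound $\Phi\le1/4$. We use $p'$ from now on.

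*Step 2: the attack.* For a frame define
$$Z:=\Big(a_1\sum(F_k-f),\ a_2\sum(G_k-d)\Big).$$
Its components have modulus at most $\bar Z:=L\max\{a_1,a_2\}$. The attacker keeps a vector $z\in\mathbb R^2$, initially zero, and replaces it by $z':=(z+Z)^+$ after each frame. Put
$$V(z):=\epsilon^{-1}\ln(e^{\epsilon z_1}+e^{\epsilon z_2}),\qquad\epsilon:=1/(2\bar Z^2).$$
Then $V(z)\ge\max\{z_1,z_2\}$, and $\nabla V(z)=(\vartheta,1-\vartheta)$ for some $\vartheta\in[0,1]$.

Let $C_1:=\bar Z+(2L+3)\max\{a_1,a_2\}$, and let $mE'\ge C_1$. If $\max\{z_1,z_2\}>mE'-C_1$, the attacker rests during the next frame. Otherwise it uses the first of modes 1–3 that has $\Phi\le1/4$ at this $\vartheta$. Let $U$ be the set of slots in rest frames. Property b) holds by construction.

*Step 3: admissibility.* Resting does not increase $z$. By induction, both components of $z$ are always at most $mE'-C_1+\bar Z$. The sum of $Z$ over consecutive frames is at most the value of $z$ after the last of them.

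Therefore the two sums in (3), taken over consecutive whole frames, are at most $m\eta-2L-3$ and $m\kappa/\Delta-2L-3$. A general window adds at most $2L$ slots. This proves a).

*Step 4: rest frames are rare.* The Hessian of $V$ satisfies $Z^{\mathrm T}\nabla^2V\,Z\le\epsilon(Z_1-Z_2)^2/4\le\epsilon\bar Z^2$. Hence
$$V(z+Z)\le V(z)+\vartheta Z_1+(1-\vartheta)Z_2+\tfrac14 .$$
For every $v\in\mathbb R^2$ we have $e^{\epsilon V(v^+)}\le e^{\epsilon V(v)}+2$, and thus $e^{V(v^+)}\le e^{1/4}e^{V(v)}+C$.

The mode in use satisfies $\mathbb E\,e^{\vartheta Z_1+(1-\vartheta)Z_2}=\Phi\le1/4$, whether it is the rest mode or not. Combining these bounds,
$$\mathbb E\big[e^{V(z')}\mid\text{earlier frames}\big]\le\tfrac14e^{1/2}e^{V(z)}+C\le\tfrac12e^{V(z)}+C .$$
So $\mathbb Ee^{V(z)}\le C$ at the start of every frame, uniformly in $m$. A rest frame requires $V(z)>mE'-C_1$, and Markov's inequality gives c). ∎

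### C. Main result

**Theorem 3.** Consider the process (1) with $H>0$ and the protocols of Section II-A. Fix $\tau_D,T$ with $\rho_1<1$, and fix $\eta,\kappa>0$.

i) If $D<H$, no protocol of rate at most $D$ keeps the state bounded, even without attack or disturbance.

ii) If $H<D<D^\star$, then
$$\lim_{m\to\infty}\frac{\ln R_D(m\eta,m\kappa)}{m}=\lim_{m\to\infty}\frac{\ln\ln\Gamma_D(m\eta,m\kappa)}{m}=E_D(\eta,\kappa)\in(0,\infty).$$
The peak and the gain of $\Pi_D$ attain these limits.

iii) If $D>D^\star$, then $R_D(m\eta,m\kappa)\le C$ and $m/C\le\ln\Gamma_D(m\eta,m\kappa)\le Cm$ for all large $m$. The upper bound on the gain is attained by $\Pi_D$.

*Proof.* Part i) is the classical data-rate theorem. Here it follows from $X_N\ge Y_N$ and $\liminf Y_N/N\ge h$.

*Part ii).* Since $E_D(m\eta,m\kappa)=mE_D(\eta,\kappa)$, Theorem 2 gives the upper bounds.

For the lower bounds, fix $0<E'<E_D(\eta,\kappa)$ and a large $m$. Draw the attack of Lemma 7 independently of $x(0)$ and $w$. By Lemma 2, its realizations belong to $\mathcal A(m\eta,m\kappa)$. The length $b_k$ is a function of $x(0)$, $w$ and $\ell_0,\dots,\ell_{k-1}$. So Lemma 7 b) gives
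$$\mathbb E\big[b_k(1-\ell_k)\mathbf 1_{\{k\notin U\}}\big]\le(1-p')\,\mathbb Eb_k. \tag{17}$$

*The peak.* Let $\bar w=0$, and let a protocol of rate at most $D$ and finite peak $R$ keep the state bounded. By (17) and Lemma 7 c),
$$\mathbb EY_N\le(1-p')\,\mathbb EX_N+R\gamma_mN .$$
With (15) this gives $h\le(1-p')D\Delta+R\gamma_m$. Since $h=(1-p_D)D\Delta$,
$$R\ge(p'-p_D)D\Delta/\gamma_m. \tag{18}$$

*The gain.* Let $\bar w=1$, and let a protocol have rate at most $D$ and finite gain $\Gamma$. Take $x(0)=0$ and
$$w(t)=\Delta^{-1}e^{A(t-t_k)}v_k,\qquad t\in[t_{k-1},t_k),$$
where $v_k$ belongs to the ball of radius $r:=\min\{1,\Delta e^{-\|A\|\Delta}\}$ in $\mathcal U$. Then $\|w\|\le1$. The vector $v_k$ is added to $x(t_k)$ and does not affect $y_0,\dots,y_{k-1}$.

We build a single attack and a single disturbance in rounds, starting at slot 1. A round consists of the first $N$ slots of a realization from Lemma 7, followed by
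$$N_1:=\lceil\max\{m\eta/f,\ m\kappa/(d\Delta)\}\rceil$$
slots without loss. A window that meets $j$ of the realizations contains $j-1$ whole loss-free gaps. The gaps contribute at most $-m\eta$ and $-m\kappa/\Delta$ each to the two sums in (3). Hence every concatenation of rounds is admissible.

Suppose that the earlier rounds and their vectors $v_k$ have been fixed. Draw the next round at random, with its $v_k$ independent and uniform on the ball. Continue, for the moment, with no attack and no disturbance. Then $\|x\|\le\Gamma$ surely.

Let $n_U$ be the number of rest slots among the first $N$ slots of the round, so that $\mathbb En_U\le\gamma_mN$. The remaining $N-n_U$ slots form at most $1+n_U$ windows. For each window, condition on the attack and on all $v_k$ except the one at its first slot, and apply (14), in which $g\ge0$. The expected number of bits delivered in these windows is therefore at least
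$$\mathbb E\big[h(N-n_U)-g(1+n_U)\big]\ge hN-(h+g)\gamma_mN-g .$$
By (17), some outcome of the round makes the encoder send at least $(1-p')^{-1}$ times this many bits. Fix that outcome and pass to the next round.

The resulting attack and disturbance are allowed, and the rate is at most $D$. Hence
$$(1-p')D\Delta\,(N+N_1)\ge hN-(h+g)\gamma_mN-g .$$
Dividing by $N$ and letting $N\to\infty$ gives
$$h+n_+\log_2(\|P\|\Gamma/r)+2\ge(p'-p_D)D\Delta/\gamma_m. \tag{19}$$
By (18) and (19), both lower limits in ii) are at least $E'$. Now let $E'\uparrow E_D(\eta,\kappa)$.

*Part iii).* Theorem 2 gives $\ln\Gamma_D\le Cm$. To bound the peak, run the same search with the single rule of Lemma 4 a). Its packets have at most $a$ bits, whatever $m$ is.

For $m\eta\ge1$, the attack on $[0,m\kappa)$ is allowed. During it, the input does not depend on $x(0)$. Comparing opposite initial states gives $\Gamma_D\ge\|e^{Am\kappa}\|\ge e^{m/C}$. ∎

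**Remark 2.** We have $D^\star<H/(1-\rho_1)$ exactly when $1/T>\rho_1^2$. As $\Delta\to0$, the bound $H/(1-\rho_1)$ of [1] tends to $H/(1-1/T)$, whereas $D^\star$ tends to $H$. With frequent attempts, the duration of the attacks therefore costs almost no bits.

**Remark 3.** The law of the attack in Lemma 7 does not depend on the protocol. The attacker neither reads the packets nor senses their lengths.

## V. Bounded bit rate

We now fix an integer $R\ge1$ and require $b_k\le R$. Let $\underline D(R)$ be the infimum of the numbers $D$ for which, with $\bar w=0$, one such protocol has rate at most $D$ and keeps the state bounded on $\mathcal A(\eta,\kappa)$ for all $\eta,\kappa$. The parameters $\tau_D,T$ are fixed and known.

**Theorem 4.** If $(1-\rho_1)R<h$, no such protocol exists. If $(1-\rho_1)R>h$, then
$$\underline D(R)=\begin{cases}\dfrac{H}{1-\rho_1},& d\le\rho_1^2,\\[3mm] \max\Big\{\dfrac{H}{1-\rho_2},\ \dfrac{\rho_1h-(d-\rho_1^2)R}{f\Delta}\Big\},& d>\rho_1^2.\end{cases} \tag{20}$$
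For any $\bar w\in[0,1]$, every larger rate is achieved by a protocol with $b_k\le R$ that satisfies (8) with $\Lambda=C(1+\sigma_1)$.

*Proof. Necessity.* Let a protocol as above have rate at most $D$. We may assume $D\le R/\Delta$. Theorem 3 ii) gives $D\ge D^\star$, since otherwise the peak would be unbounded in the chatter bounds. If $d\le\rho_1^2$, then $D^\star=H/(1-\rho_1)$, and both necessity claims follow.

Let $d>\rho_1^2$, so that $D^\star=H/(1-\rho_2)$. Consider the stationary Markov chain that has a loss with probability $\rho_2$ after a success and $d/\rho_1$ after a loss. Its loss probability is $\rho_1$. First losses of runs have density $f$, and the other losses have density $d$.

In each frame of $L$ slots, draw an independent segment $\tilde\ell$ of this chain. Label the first loss of each run in the frame $F$ and the other losses $G$. Cancel all losses from the first slot at which the frame would contain more than $fL$ labels $F$ or more than $dL$ labels $G$. The result is $(2L+1,(2L+3)\Delta)$-admissible. By the law of large numbers, the expected fraction of cancelled slots tends to zero as $L\to\infty$.

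Except at the first slot of a frame,
$$\mathbb E[b_k(1-\tilde\ell_k)]=\frac f{\rho_1}\mathbb Eb_k+\Big(\frac d{\rho_1}-\rho_2\Big)\mathbb E[b_k(1-\tilde\ell_{k-1})]\le\frac f{\rho_1}\mathbb Eb_k+\frac{d-\rho_1^2}{\rho_1}R .$$
Here we used $d/\rho_1>\rho_2$ and $\mathbb E[b_k(1-\tilde\ell_{k-1})]\le(1-\rho_1)R$. Each first or cancelled slot delivers at most $R$ bits. Applying (15) and letting $L\to\infty$, we obtain
$$\rho_1h\le fD\Delta+(d-\rho_1^2)R .$$
This is the second bound in (20). Together with $D\Delta\le R$, it also gives $h\le(1-\rho_1)R$.

*Sufficiency.* Use the coding part and the stopping conditions of Section III, and double the block length after each failure. In the first $\lfloor\vartheta N\rfloor$ slots of a block, send $R$ bits in every slot. Afterwards send $R$ bits after a success and an empty packet after a loss.

By Lemma 1, up to total errors $C(1+\sigma_1)$, the first phase delivers at least $(1-\rho_1)R$ and loses at most $\rho_1R$ bits per slot. The second phase delivers at least $(1-\rho_1-f)R$ and loses at most $fR$ bits per slot. Put $M=M(N)$. Up to the same errors, there are three cases.

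- If $d\le\rho_1^2$, take $\vartheta=1$. The message is delivered within $M/((1-\rho_1)R)$ slots, and at most $M/(1-\rho_1)$ bits are sent.
- If $d>\rho_1^2$ and $h<(1-\rho_1-f)R$, take $\vartheta=0$. The message is delivered within $M/((1-\rho_1-f)R)$ slots, and at most $M+fM/(1-\rho_1-f)=M/(1-\rho_2)$ bits are sent.
- Otherwise, take $\vartheta$ slightly larger than $\vartheta_0:=(h/R-1+\rho_1+f)/f\in[0,1)$. The block can deliver $(h+(\vartheta-\vartheta_0)fR)N$ bits, and at most $M+(f+\vartheta d)RN$ bits are sent. Direct substitution gives $h+(f+\vartheta_0d)R=(\rho_1h-(d-\rho_1^2)R)/f$.

Since $M/N\to h$, for any $D$ above (20) every block of length $N\ge C(1+\sigma_1)$ succeeds. Lemma 3 completes the proof. ∎

**Remark 4.** The first claim of Theorem 4 shows that the bound of [1], summed over the coordinates, is necessary for the *maximum* packet length when all chatter bounds must be tolerated. For the *average* rate it is necessary only when $d\le\rho_1^2$. Unlike $\Pi_D$, the protocol of Theorem 4 uses empty packets as probes.

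## VI. Numerical example

We evaluate the formulas for the process of [1], whose matrix $A$ is a $2\times2$ Jordan block with eigenvalue $1$. Here $\Delta=0.1$ s and $H\approx2.885$ bit/s. The first row below uses the attack parameters of [1]. The second has the same duration ratio and less frequent attacks. Rates are in bit/s.

| $\tau_D$ | $T$ | $\rho_1$ | $\rho_2$ | $H/(1-\rho_1)$ | $\underline D(4)$ | $D^\star$ |
|---|---|---|---|---|---|---|
| 0.96 | 1.29 | 0.879 | 0.863 | 23.9 | 23.6 | 21.1 |
| 10 | 1.29 | 0.785 | 0.047 | 13.4 | 3.03 | 3.03 |

In the first row, no protocol with packets of at most four bits can guarantee less than $23.6$ bit/s for all chatter bounds. In the second row, the attacker may jam more than three quarters of the time. Nevertheless, four-bit packets come within five percent of the attack-free rate.

For the first row and $D=2H$, equation (5) gives $\theta_1\approx5.72$ and $\theta_2\approx5.03$. With $\kappa$ in seconds,
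$$E_D(\eta,\kappa)\approx\min\{5.72\,\eta+57.2\,\kappa,\ \ 9.37\,\eta+43.4\,\kappa\}.$$
Either term can be the smaller one. The rate $2H$ is achievable, but the size of this exponent shows that $D^\star$ is the practical limit when the chatter bounds are large.

## VII. Conclusions

With periodic acknowledged attempts and variable packet lengths, DoS attacks with $1/T+\Delta/\tau_D<1$ do not raise the infimum of the average rates that stabilize a linear process. They do create a critical rate $D^\star$. Below it, the packet length is exponential and the gain doubly exponential in the chatter bounds, with the exact exponent (6). For bounded packets and arbitrary chatter bounds, the minimum average rate is (20).

We have not determined the constant in the linear growth of $\ln\Gamma_D$ above $D^\star$, nor the exact behavior at $D=H$ and $D=D^\star$. Unreliable acknowledgments and encoders that convey information through silence lie outside the model.

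## Appendix

*Proof of Lemma 1.* Let the window be $\{s,\dots,s+N-1\}$, and put $\mathcal I=[t_s,t_{s+N-1}]$. At most one DoS interval that starts before $t_s$ meets $\mathcal I$. By Assumption 1, at most $\eta+1+fN$ DoS intervals meet $\mathcal I$. Each of them covers consecutive attempts, which bounds the number of runs.

A DoS interval whose intersection with $\mathcal I$ has length $\tau$ covers at most $1+\tau/\Delta$ attempts of the window. By Assumption 2, the number of losses is at most $\eta+1+fN+\kappa/\Delta+dN$. ∎

*Proof of Lemma 2.* Suppose that $F_k=1$ and that slot $k$ is followed by exactly $j$ consecutive labels $G$. The number $j$ is finite by (3), since $d<1$. Assign to $k$ the DoS interval $[t_k,\ t_{k+j}+2^{-k-2}\Delta)$. These intervals are disjoint and produce the given losses.

The interval $[\tau,t]$ contains at most $(t-\tau)/\Delta+1$ attempts. So (3) gives $n(\tau,t)\le\eta-1+f+(t-\tau)/\tau_D$, and Assumption 1 holds.

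Up to a set of measure at most $\Delta/2$, the time under attack is the union of the intervals $(t_{k-1},t_k)$ with $G_k=1$. At most $(t-\tau)/\Delta+2$ intervals $(t_{k-1},t_k)$ meet $[\tau,t]$. Hence
$$|\Xi(\tau,t)|\le\kappa-3\Delta+d(t-\tau+2\Delta)+\Delta/2\le\kappa+(t-\tau)/T. \qquad∎$$
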